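\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Hard spheres in Hamming space: a range of exactness for the cavity entropy, and freezing over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We count the packings of $N$ hard spheres of diameter $d\simeq\delta n$ in the $q$-ary Hamming space of dimension $n$, and compare the result with the belief propagation entropy of Ramezanpour and Zecchina. Let $V_d$ be the volume excluded by one sphere and $\varphi=NV_d/q^n$ the density. For $q=2$ and $0<\delta<1/2$ we prove that their entropy is exact, with exponentially small error, for $\varphi$ up to a constant (depending on $\delta$) times $n$. In this range odd diameters give a liquid, and even diameters give a continuous transition to a parity crystal at $\varphi=1/(1-2\delta)$. For a fixed alphabet, exactness of the liquid entropy at $\varphi=\ln V_d$ would imply that the Gilbert--Varshamov rate is optimal. For prime powers $q$ that are superpolynomial in $n$ and at most $\exp(n^{1/3})$, we determine the entropy to leading order at every density. It follows the liquid formula up to $\varphi=\ln V_d$, and beyond that point it equals the entropy of a liquid coexisting with a Reed--Solomon crystal. This rests on an asymptotically sharp supersaturation form of the Singleton bound. The binary Gilbert--Varshamov conjecture remains open.
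\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A packing problem poses two questions: how many objects fit in a given space, and in how many ways a smaller number of them can be arranged. In the Hamming space the first is the central question of coding theory. The second asks for the entropy of a gas of hard spheres, or equivalently for the probability that a random code has minimum distance at least $d$.

Statistical physics approaches the first question through the second. One computes the entropy in a mean field approximation and looks for the density at which it vanishes. Parisi and Zamponi did so with liquid state theory \cite{PZ}, and Ramezanpour and Zecchina with the cavity method \cite{RZ}. The belief propagation (BP) equations of Ref.~\cite{RZ} have a liquid solution and, for even $d$, a crystalline solution in which the spheres prefer words of one parity. Both lead to the Gilbert--Varshamov (GV) rate. Reference \cite{RZ} asks for an interpolation between the BP and the true entropy, for the relation between BP and the true maximum rate, and for the physical role of the algebraic codes that beat the GV rate over large alphabets.

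These questions concern densities $\varphi$ of order $n$ or more. There a typical point of the space is forbidden by $\varphi$ different spheres, far outside the known range of convergence of the cluster expansion. In this paper we give rigorous answers in that regime, always with $d/n\to\delta>0$. Our interpolation reveals the spheres of a random packing one after another, and reduces an upper bound on the entropy to an inequality for two spheres.

In the binary space with $\delta<1/2$ we prove the replica symmetric predictions at all densities up to a constant times $n$. For odd $d$ the liquid entropy is exact, and the constant is explicit (Theorem \ref{th-liquid}). For even $d$ the entropy, the critical density and the order parameter are those of the crystalline BP solution (Theorem \ref{th-crystal}).

We then show that a code beating the GV rate can form a droplet inside the liquid. For a fixed alphabet this turns exactness of the liquid entropy into an upper bound on the rate (Theorem \ref{th-rate}). For infinitely many fixed alphabets, and along a sequence of dimensions, partly algebraic droplets make the liquid formula fail from about $\varphi=\frac23\ln V_d$ on (Theorem \ref{th-partial}).

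Finally we solve the model to leading order at all densities when $q$ is a prime power with $n^{\omega(1)}\le q\le\exp(n^{1/3})$ (Theorem \ref{th-full}). The liquid formula holds up to $\varphi=\ln V_d$ and no further, so the entropy crisis that it predicts at $2\ln V_d$ does not occur. The main step says that, over such alphabets, a set exceeding the Singleton bound by a factor $q^{\epsilon n}$ has asymptotically at least as many close pairs as a random set (Proposition \ref{pr-super}).

Section \ref{defs} fixes the notation and recalls earlier work. Section \ref{bounds} gives two general bounds on the entropy, which Sec.~\ref{rs} applies to the binary space. Droplets are studied in Sec.~\ref{drop} and larger alphabets in Sec.~\ref{qary}. Section \ref{concl} lists what remains open. The three longer proofs are in the appendixes.

\section{Definitions and known results}\label{defs}
Let $\Lambda=\{0,\dots,q-1\}^n$ and $M=q^n$, and let $D$ be the Hamming distance. A sphere at $\sigma$ excludes the set $V_d(\sigma)=\{\sigma':D(\sigma,\sigma')<d\}$. Its size is $V_d$, and $v_d=V_d/M$. A packing is an ordered $N$-tuple of points at mutual distances at least $d$. Let $Z$ be the number of packings, and $N_{max}$ the largest $N$ with $Z>0$. We write
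\begin{equation}
\varphi=Nv_d,\hskip1cm s=\frac1N\ln Z,\hskip1cm f=\ln M-s .
\end{equation}
Thus $N$ independent uniform points form a packing with probability $e^{-Nf}$. Throughout the paper $n\to\infty$ and
\begin{equation}\label{standing}
d/n\to\delta,\hskip1cm 0<\delta<\liminf(1-1/q),\hskip1cm 2\le q\le \exp(n^{1/3}).
\end{equation}
Inequalities are meant for large $n$. The letter $c$ denotes positive constants, independent of $n$ and $N$, that may change from line to line. Under Eq.~(\ref{standing}) we have $v_d\le e^{-cn}$, $V_d\ge q^{cn}$ and $\ln M\le n^{4/3}$.

Let $A(\sigma,\sigma')$ be $1$ if $D(\sigma,\sigma')<d$ and $0$ otherwise, so that $A(\sigma,\sigma)=1$. For a probability vector $\mu$ on $\Lambda$, the number $\langle\mu,A\mu\rangle$ is the probability that two independent spheres drawn from $\mu$ overlap. We put $\|\mu\|^2=\sum_\sigma\mu(\sigma)^2$ and $\KL(\mu)=\sum_\sigma\mu(\sigma)\ln[M\mu(\sigma)]$. Shannon entropy and mutual information, in nats, are $\sH$ and $\sI$. The binary entropy function, in bits, is $H$. We use Hoeffding's inequality both for independent variables and for sampling without replacement \cite{Hoeffding}.

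The GV bound \cite{GV} is $N_{max}\ge1/v_d$. For fixed $q$ we call its rate $R^{GV}=\lim\frac1n\log_q(1/v_d)$. It has been improved by a factor of order $n$, first for general codes \cite{JV} and recently for linear ones \cite{linear}. For $q=2$ the GV rate and the first linear programming upper bound \cite{MRRW} are
\begin{equation}
R^{GV}=1-H(\delta),\hskip1cm R^{MRRW}=H(\xi),\hskip1cm \xi=\tfrac12-\sqrt{\delta(1-\delta)}.
\end{equation}
See Ref.~\cite{Barg} for recent improvements of the upper bound. For larger alphabets we need two classical constructions. If $q=r^2$ with $r$ prime, there are codes with $d\ge\delta n$ and rate at least $1-\delta-\frac1{r-1}-o(1)$, along a sequence of lengths \cite{TVZ}. If $q\ge n$ is a prime power, Reed--Solomon codes attain the Singleton bound, so $N_{max}=q^{n-d+1}$ \cite{MS}.

The liquid solution of the BP equations \cite{RZ} gives
\begin{equation}\label{sBP}
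s^{BPL}=\ln M+\frac{N-1}2\ln(1-v_d)=\ln M-\frac\varphi2+O\big((1+\varphi)v_d\big).
\end{equation}
Loop corrections were studied heuristically in Ref.~\cite{RM}. The corresponding entropy of unlabeled spheres vanishes at $\varphi\simeq2\ln V_d$ \cite{PZ}. Half of this value, $\ln V_d$, is the clustering density for independent sets in a random graph of degree $V_d$ \cite{CE}.

On the rigorous side, the cluster expansion applies when $\varphi$ is below a small constant \cite{PS}. Perkins \cite{Perkins} calls $s\le s^{BPL}$ the birthday inequality. His theorem for regular graphs gives it for $\varphi\le1/V_d$, and he shows that dense packings can make it fail in other spaces. Lower bounds of liquid type are known for triangle-free graphs and for Euclidean spheres \cite{occupancy}. Chen, Chen, Chen, Yin and Zhang \cite{CCCYZ} prove rapid mixing of the hard-core model at fugacities below the inverse modulus of the least eigenvalue. That is essentially the spectral condition behind Theorem \ref{th-liquid}. To our knowledge, the entropy itself had not been determined at linear diameter and unbounded $\varphi$.

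\section{Two bounds on the exact entropy}\label{bounds}

\subsection{Revealing the spheres one by one}
Conditioning on variables to control their correlations is a known way to justify mean field approximations \cite{pinning}. We apply it to all the spheres in turn, and keep the information that the hard constraint forces at each step.

Let $\mathcal E$ be a nonempty set of packings of $N$ spheres that is closed under relabeling. Let $\mathcal E_k$ be the set of their initial segments of length $k$, with $|\mathcal E_0|=1$. Fix $\tau\ge0$, and let $N'$ be the largest $k\le N$ such that $k=0$ or $|\mathcal E_k|\ge Me^{-\tau}|\mathcal E_{k-1}|$. Draw $(\sigma_1,\dots,\sigma_{N'})$ uniformly from $\mathcal E_{N'}$. For $k<N'$ let $\mu_k$ be the conditional law of $\sigma_{N'}$ given $\sigma_1,\dots,\sigma_k$, and put $\KL_k=\E\,\KL(\mu_k)\ge0$. The $\mu_k$ form a martingale. By symmetry, $\mu_k$ is also the conditional law of every $\sigma_j$ with $j>k$.

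\begin{lemma}\label{lem}
With this notation,
\begin{align}
\ln(M^N/|\mathcal E|)&\ge(N-N')\tau+\sum_{k<N'}\KL_k,\label{L1}\\
\KL_{k+1}-\KL_k&\ge\E\langle\mu_k,A\mu_k\rangle\hskip1cm(k\le N'-2),\label{L2}\\
M\,\E\|\mu_k\|^2&\le e^{\tau}\hskip2.55cm(k\le N'-1).\label{L3}
\end{align}
\end{lemma}

\pf The choice of $N'$ gives $|\mathcal E|\le|\mathcal E_{N'}|(Me^{-\tau})^{N-N'}$. The chain rule gives $\ln|\mathcal E_{N'}|=\sum_{k<N'}(\ln M-\KL_k)$. This proves Eq.~(\ref{L1}).

By symmetry, $\KL_{k+1}-\KL_k=\sI(\sigma_{k+1};\sigma_{k+2}|\sigma_1,\dots,\sigma_k)$. Given the first $k$ spheres, the next two have marginals $\mu_k$ and do not overlap. Their relative entropy with respect to $\mu_k\otimes\mu_k$ is therefore at least $-\ln(1-\langle\mu_k,A\mu_k\rangle)$. This proves Eq.~(\ref{L2}).

Finally, $\mu_{N'-1}$ is uniform on the possible last entries. Hence $\E\|\mu_{N'-1}\|^2=|\mathcal E_{N'-1}|/|\mathcal E_{N'}|\le e^\tau/M$. Convexity gives Eq.~(\ref{L3}) for the earlier terms of the martingale. \qed

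The following function appears in both the upper and the lower bounds:
\begin{equation}\label{Phi}
\Phi(\varphi,\tau)=\frac1\varphi\int_0^\varphi\min(x,\tau)\,dx=
\left\{\begin{array}{ll}\varphi/2,&\hbox{if $\varphi\le\tau$;}\\ \tau-\tau^2/(2\varphi),&\hbox{if $\varphi\ge\tau$.}\end{array}\right.
\end{equation}

\begin{proposition}\label{pr-upper}
Suppose that $\beta\ge0$ and $L$ are such that every probability vector satisfies
\begin{equation}\label{twobody}
\langle\mu,A\mu\rangle\ge v_d\left(1-\beta-e^{-L}M\|\mu\|^2\right).
\end{equation}
Then for $N\le N_{max}$ and all $\tau\ge0$ with $\beta+e^{\tau-L}\le1$,
\begin{equation}
f\ge(1-\beta-e^{\tau-L})\,[\Phi(\varphi,\tau)-v_d].
\end{equation}
\end{proposition}

\pf Apply Lemma \ref{lem} to the set of all packings. Equations (\ref{L2}), (\ref{L3}) and (\ref{twobody}) give $\KL_k\ge(1-\beta-e^{\tau-L})kv_d$. By Eq.~(\ref{L1}), $Nf\ge(1-\beta-e^{\tau-L})\sum_{k<N}\min(kv_d,\tau)$. The sum is at least $N[\Phi(\varphi,\tau)-v_d]$. \qed

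\subsection{Adding the spheres one by one}
In the other direction, the mean field entropy is attained up to the clustering density.

\begin{proposition}\label{pr-lower}
Fix $\epsilon>0$. Let $\mu$ be a probability vector with $M^{-2}\le\mu\le2/M$ and $N\max_\sigma(A\mu)(\sigma)\le(1-\epsilon)\ln V_d$. Then
\begin{equation}
f\le\KL(\mu)+\frac N2\langle\mu,A\mu\rangle+e^{-cn}.
\end{equation}
In particular, $f\le\varphi/2+e^{-cn}$ whenever $\varphi\le(1-\epsilon)\ln V_d$.
\end{proposition}

The proof, in Appendix \ref{app-rsa}, is a random sequential addition with martingale weights. It follows the semi-random method \cite{MR}, and its use of the codegrees follows Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS}.

\section{Replica symmetric solutions: exactness in the binary space}\label{rs}
In this section $q=2$ and $0<\delta<1/2$. We recall some facts on the Krawtchouk polynomials $K^n_l$ \cite{MRRW,MS}. The matrix $1[D=l]$ has eigenvalue $K_l^n(j)$ on the $\binom nj$ characters of weight $j$, and $\sum_{l<d}K^n_l(j)=K_{d-1}^{n-1}(j-1)$. The $l$ roots of $K_l^n$ are simple, lie in $(0,n)$ and are symmetric about $n/2$. For $l/n\to\delta$ the smallest root is $(\xi+o(1))n$. Put
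\begin{equation}
\alpha_0=\frac{\ln2}2\left(R^{MRRW}-R^{GV}\right).
\end{equation}
This is positive, because $H(p)>1-(1-2p)^2$ on $(0,1/2)$ and $(1-2\xi)^2+(1-2\delta)^2=1$.

\subsubsection{Liquid phase}

\begin{theorem}\label{th-liquid}
Let $q=2$, let $d$ be odd, and fix $\epsilon>0$. Uniformly for $\varphi\le(\alpha_0-\epsilon)n$,
\begin{equation}
s=s^{BPL}+O(e^{-cn}).
\end{equation}
\end{theorem}

\pf The eigenvalues of $A$ are $a_0=V_d$ and $a_j=K_{d-1}^{n-1}(j-1)$. The degree $d-1$ is even, so $a_j$ can be negative only between the extreme roots. There $\binom nj\ge2^{nH(\xi)-o(n)}$. Since $\sum_j\binom nja_j^2=\mathrm{tr}A^2=MV_d$, a negative eigenvalue satisfies
\begin{equation}\label{parseval}
|a_j|/V_d\le\Big[v_d\binom nj\Big]^{-1/2}\le e^{-\alpha_0n+o(n)}.
\end{equation}
Thus Eq.~(\ref{twobody}) holds with $\beta=0$ and $L=\alpha_0n-o(n)$. Proposition \ref{pr-upper} with $\tau=(\alpha_0-\epsilon)n$ gives $f\ge\varphi/2-e^{-cn}$. Since $R^{MRRW}<1$, we have $\alpha_0n\le\frac12\ln V_d$, and Proposition \ref{pr-lower} gives the opposite bound. \qed

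The range $\alpha_0n$ is about $0.2\ln V_d$ at $\delta=0.11$. Its ratio to $\ln V_d$ tends to $1/2$ as $\delta\to0$.

\subsubsection{Crystalline phase}
Let $\chi(\sigma)=\pm1$ be the parity of $\sigma$. For even $d$ it is an eigenvector of $A$ with eigenvalue $-zV_d$, where
\begin{equation}
z=\binom{n-1}{d-1}\Big/V_d\ \longrightarrow\ 1-2\delta .
\end{equation}
The vector $(1+m\chi)/M$ has relative entropy $\kappa(m)=\frac12[(1+m)\ln(1+m)+(1-m)\ln(1-m)]$. Define
\begin{equation}\label{fstar}
f_*(\varphi)=\min_{|m|\le1}\left\{\kappa(m)+\frac\varphi2(1-zm^2)\right\}.
\end{equation}
The minimizers are $\pm m_*(z\varphi)$, where $m_*(b)$ is the largest solution of $m=\tanh(bm)$. This equation is the large $n$ form of the crystalline BP equation of Ref.~\cite{RZ}. Its solution $m_*(b)$ is nonzero exactly when $b>1$.

\begin{theorem}\label{th-crystal}
Let $q=2$ and let $d$ be even. There is $c_1=c_1(\delta)>0$ such that, uniformly for $\varphi\le c_1n$,
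\begin{equation}
s=n\ln2-f_*(\varphi)+O(e^{-cn}).
\end{equation}
If $\varphi\to\varphi_0\in(0,\infty)$, then for each $\epsilon>0$ all but a fraction $e^{-cN}$ of the packings satisfy
\begin{equation}\label{order}
\left|\ \Big|\frac1N\sum_i\chi(\sigma_i)\Big|-m_*\big((1-2\delta)\varphi_0\big)\right|\le\epsilon .
\end{equation}
\end{theorem}

So the two sublattices are equally occupied for $\varphi_0\le1/(1-2\delta)$, and their symmetry is spontaneously broken above this density. The proof is in Appendix \ref{app-crystal}.

\section{Dense packings and the end of the liquid phase}\label{drop}
We now return to general $q$. Call $Y\subset\Lambda$ {\em depleted} if two independent uniform points of $Y$ overlap with probability at most $e^{-cn}v_d$. A code exponentially larger than the GV bound is depleted. Such a set can hold the excess spheres while leaving almost all of the space to the liquid.

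\begin{proposition}\label{pr-drop}
Let $Y$ be depleted, with $|Y|=Me^{-\Gamma}$, and fix $\epsilon>0$. If $1\le\varphi_1\le\varphi\le n^2$ and $\varphi_1\le(1-\epsilon)\ln V_d$, then
\begin{equation}\label{lever}
f\le\frac{\varphi_1^2}{2\varphi}+\Big(1-\frac{\varphi_1}\varphi\Big)\Gamma+o(n).
\end{equation}
For $\varphi_1=\Gamma$ the main term is $\Phi(\varphi,\Gamma)=\varphi/2-(\varphi-\Gamma)^2/(2\varphi)$.
\end{proposition}

\pf Let $\ell=\lceil\sqrt n\rceil$, so that $q^\ell=e^{o(n)}$. Choose $Y'\subset Y$ with $|Y'|\ge q^{-\ell}|Y|$ whose points share their first $\ell$ symbols. The overlap probability in $Y'$ is at most $q^{2\ell}e^{-cn}v_d\le1/(8N)$. So at least half of the points of $Y'$ overlap at most $|Y'|/(4N)$ points of $Y'$. Choosing greedily among these, we obtain at least $(|Y'|/4)^{N_2}$ packings of $N_2$ spheres in $Y'$, for any $N_2\le N$. We call them droplets.

Fix $p$ with $\delta<p<\liminf(1-1/q)$. By Hoeffding's inequality, the points that differ from the common prefix in at most $p\ell$ places are a fraction at most $e^{-c\ell}$ of $\Lambda$. The other points are a fraction at most $e^{-c\ell}$ of each $V_d(y)$ with $y\in Y'$. A droplet therefore excludes a fraction at most $(1+\varphi)e^{-c\ell}\le n^{-3}/2$ of the space.

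Put $N_1=\lfloor\varphi_1/v_d\rfloor$, $j=\lfloor N_1/n^3\rfloor$ and $N_2=N-N_1+j$, and fix a droplet. Let $Z_1$ be the number of packings of $N_1$ spheres. In a uniformly chosen one, each center is uniform on $\Lambda$. By Markov's inequality, at least $Z_1/2$ of them have at most $j$ centers excluded by the droplet. Delete $j$ centers including these, and append the droplet. Each resulting packing arises at most $2^NM^j$ times, so
\begin{equation}
Z\ge(|Y'|/4)^{N_2}\,\frac{Z_1}{2^{N+1}M^j}.
\end{equation}
Proposition \ref{pr-lower} gives $\ln Z_1\ge N_1(\ln M-\varphi_1/2-o(1))$, and Eq.~(\ref{lever}) follows. \qed

\begin{theorem}\label{th-rate}
Fix $q$. Suppose that $\frac1n\log_qN_{max}\to R>R^{GV}$ along a sequence of dimensions, and put $\gamma=(1-R)\ln q$. If $\varphi/n\to\alpha\in(\gamma,\infty)$, then along that sequence
\begin{equation}
s\ge s^{BPL}+\frac{(\alpha-\gamma)^2}{2\alpha}\,n-o(n).
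\end{equation}
Consequently, if $s\le s^{BPL}+o(n)$ at $\varphi\sim\alpha n$, then $\limsup\frac1n\log_qN_{max}\le\max(R^{GV},1-\alpha/\ln q)$. If this holds at $\varphi\sim\ln V_d$, the GV rate is optimal.
\end{theorem}

\pf Apply Proposition \ref{pr-drop} to a largest code, with $\varphi_1=\Gamma$. This is allowed because $\gamma<(1-R^{GV})\ln q=\lim\frac1n\ln V_d$. The consequences follow by passing to a subsequence. \qed

\section{Freezing in the $q$-ary Hamming space}\label{qary}

\subsection{Fixed alphabets}
By Theorem \ref{th-rate}, the algebraic geometry codes that beat the GV rate end the liquid phase before $\ln V_d$. For large $q$ they do so only slightly earlier. One gains much more by ordering only a part of each symbol.

\begin{theorem}\label{th-partial}
Fix $0<\delta<1$ and $x>2/3$. For infinitely many fixed $q$ there is a sequence of dimensions along which $s\ge s^{BPL}+cn$, for $d=\lceil\delta n\rceil$ and $\varphi\sim x\ln V_d$.
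\end{theorem}

\pf Let $r$ be a large prime, $q_1=r^2$, $q_2=\lfloor\delta r/(3\ln r)\rfloor$ and $q=q_1q_2$. Let $C$ be a code over $q_1$ letters with distance at least $d$ and rate $1-\delta-\frac1{r-1}+o(1)$. View a symbol as a pair, and put $Y=C\times\{0,\dots,q_2-1\}^n$.

Two points of $Y$ overlap exactly when their first components are equal and their second components overlap. This has probability $v_d^{(q_2)}/|C|$, where the superscript gives the alphabet. Using $\frac1n\ln v_d^{(q)}\to H(\delta)\ln2+\delta\ln(1-1/q)-(1-\delta)\ln q$, we find
\begin{equation}
\frac1n\ln\frac{v_d^{(q_2)}}{|C|\,v_d^{(q)}}\ \longrightarrow\ \delta\ln\frac{1-1/q_2}{1-1/q}+\frac{2\ln r}{r-1}.
\end{equation}
For large $r$ the right side is asymptotic to $-(\ln r)/r$, so $Y$ is depleted. Moreover,
\begin{equation}
\frac\Gamma{\ln V_d}\ \longrightarrow\ \frac{\big(\delta+\frac1{r-1}\big)\ln q_1}{H(\delta)\ln2+\delta\ln(q-1)},
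\end{equation}
which tends to $2/3$ as $r\to\infty$. Now apply Proposition \ref{pr-drop} with $\varphi_1=\Gamma$. \qed

\subsection{Large alphabets}
When $q$ grows faster than any power of $n$, the upper and lower bounds meet. Put $a=n-d+1$. Two spheres overlap when their centers agree in at least $a$ places, so $v_d\le\binom naq^{-a}$.

\begin{proposition}\label{pr-super}
For $0<\delta<1$ and $\epsilon>0$ there is $C=C(\delta,\epsilon)$ with the following property. If $q\ge n^C$, then uniformly over the probability vectors with $\max\mu\le q^{-a-\epsilon n}$,
\begin{equation}
\langle\mu,A\mu\rangle\ge(1-o(1))\binom naq^{-a}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app-super}. The uniform vector shows that the bound is asymptotically sharp. The set $Y$ of Theorem \ref{th-partial} shows that it can fail for arbitrarily large fixed $q$.

\begin{theorem}\label{th-full}
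Let $0<\delta<1$, and let $q$ be a prime power with $\ln q/\ln n\to\infty$ and $q\le\exp(n^{1/3})$. Uniformly for $1\le N\le N_{max}$,
\begin{equation}\label{full}
s=n\ln q-\Phi(\varphi,\ln V_d)+o(\ln V_d).
\end{equation}
\end{theorem}

\pf Note that $\ln V_d=(d-1)\ln q+O(n)$. Passing to subsequences, we may assume that $\varphi/\ln V_d\to x\in[0,\infty]$. Fix a small $\epsilon>0$.

For any probability vector $\mu$, let $\theta$ be the mass of the points where $\mu>\frac12q^{-a-\epsilon n}$. Then $\theta\le2q^{a+\epsilon n}\|\mu\|^2$. If $\theta\le1/2$, Proposition \ref{pr-super} applies to the normalized remainder and gives $\langle\mu,A\mu\rangle\ge v_d(1-o(1)-2\theta)$. This inequality is trivial if $\theta>1/2$. So Eq.~(\ref{twobody}) holds with $\beta=o(1)$ and $L=(d-1-\epsilon n)\ln q-\ln4$. Use Proposition \ref{pr-upper} with $\tau=(d-1-2\epsilon n)\ln q$, and let $\epsilon\to0$. This gives $f\ge\Phi(\varphi,\ln V_d)-o(\ln V_d)$.

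For $x<1$ the opposite bound is Proposition \ref{pr-lower}. For $1\le x<\infty$, let $Y$ be a Reed--Solomon code of size $q^a$. It is depleted, because $v_d\ge\binom naq^{-a}(1-1/q)^n$, and it has $\Gamma=(d-1)\ln q$. Apply Proposition \ref{pr-drop} with $\varphi_1=(1-\epsilon)\ln V_d$, and let $\epsilon\to0$. For $x=\infty$, the tuples of distinct points of $Y$ give $Z\ge(|Y|/e)^N$, so $f\le\Gamma+1$. \qed

For unlabeled spheres and $\varphi/\ln V_d\to x\in(0,\infty)$, Eq.~(\ref{full}) reads
\begin{equation}
\frac{\ln(Z/N!)}{N\ln V_d}\ \longrightarrow\
\left\{\begin{array}{ll}1-x/2,&\hbox{if $x\le1$;}\\ 1/(2x),&\hbox{if $x\ge1$.}\end{array}\right.
\end{equation}
The limit is singular at $x=1$ and never vanishes. Above $x=1$ the total entropy is constant to leading order. It is attained by keeping a fraction $1/x$ of the spheres in the liquid and placing the others in a Reed--Solomon droplet.

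\section{Conclusion}\label{concl}
We have compared the BP entropy with the true one at linear diameter. In the binary space the replica symmetric solutions of Ref.~\cite{RZ} are exact up to densities proportional to $n$. For the large alphabets of Theorem \ref{th-full}, the entropy is known to leading order at all densities. There the freezing point is fixed by codes with the ultrametric rate $1-\delta$, which supports the crystalline picture of algebraic codes proposed in Ref.~\cite{RZ}.

We have not located the end of the liquid phase for any fixed alphabet. In the binary space with odd $d$, we only know that $s^{BPL}$ is a lower bound between $\alpha_0n$ and $(1-\epsilon)\ln V_d$. By Proposition \ref{pr-upper}, the matching upper bound to leading order would follow from Eq.~(\ref{twobody}) with $\beta=o(1)$ and $L=(1-o(1))\ln V_d$. By Theorem \ref{th-rate}, that would prove the binary GV conjecture. Also, Theorem \ref{th-full} gives the entropy of the frozen phase but does not describe its typical packings.

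\appendix

\section{Random sequential addition}\label{app-rsa}
Here we prove Proposition \ref{pr-lower}. Its hypothesis implies $\varphi\le\ln V_d\le n^{4/3}$ and $A\mu\le2v_d$.

Choose $\gamma>0$ so that a ball of radius $\gamma n$ has at most $V_d^{\epsilon/2}$ points, and call $x,y$ {\em far} if $D(x,y)>\gamma n$. For far points,
\begin{equation}\label{codeg}
|V_d(x)\cap V_d(y)|\le\eta V_d/2,\hskip1cm\eta=e^{-c_0n},
\end{equation}
with $c_0>0$. This is standard \cite{KLT}. To see it, change each symbol of $x$ with probability $p=(d-1)/n$ to a uniformly chosen other symbol. Each point of $V_d(x)$ is obtained with probability at least $1/[(n+1)V_d]$. The mean distance of the result from $y$ is $d-1+D(x,y)[1-pq/(q-1)]\ge d+cn$, and Hoeffding's inequality gives Eq.~(\ref{codeg}). We decrease $c_0$ so that $\eta\ge v_d$ and $\eta^2\ge V_d^{-\epsilon/2}$, and put $\zeta=\eta^{1/3}$.

Start with weights $w_0=\mu$. Call step $k$ {\em regular} if
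\begin{equation}\label{regular}
|w_k(\Lambda)-1|\le\zeta,\hskip6mm w_k(V_d(x))\le(A\mu)(x)+\zeta v_d,\hskip6mm w_k(V_d(x)\cap V_d(y))\le2\eta v_d
\end{equation}
for all $x$ and all far pairs $x,y$. At a regular step, draw $\sigma_{k+1}$ from $\pi_k=w_k/w_k(\Lambda)$ and put
\begin{equation}
w_{k+1}(x)=w_k(x)\,\frac{1-A(x,\sigma_{k+1})}{1-(A\pi_k)(x)}.
\end{equation}
At the first irregular step, stop and keep the weights constant. Each $w_k(x)$ is a martingale. At regular steps $A\pi_k\le A\mu+O(\zeta v_d)$, so for $k\le N$,
\begin{equation}\label{wmax}
w_k(x)\le\mu(x)\,e^{k(A\mu)(x)+O(\zeta\varphi)}\le3v_dV_d^{-\epsilon}.
\end{equation}
In particular, the points that are not far from a given point have total weight at most $3\eta^2v_d$.

Let $S$ be one of the three kinds of sets in Eq.~(\ref{regular}), and put $\omega=1$, $v_d$ or $\eta v_d$ respectively. At a regular step $w_k(S)\le3\omega$, and
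\begin{equation}
w_{k+1}(S)-w_k(S)=\E_kY-Y,\hskip1cm Y=\sum_{x\in S}\frac{w_k(x)A(x,\sigma_{k+1})}{1-(A\pi_k)(x)}\ge0,
\end{equation}
where $\E_k$ is the expectation given the past. Separating the far pairs from the others, and using $\omega\ge\eta v_d$, we get
\begin{equation}
\E_kY^2\le4\sum_{x,y\in S}w_k(x)w_k(y)\,\pi_k(V_d(x)\cap V_d(y))=O(\omega^2\eta v_d+\omega\eta^2v_d^2)=O(\omega^2\eta v_d).
\end{equation}
Since $Y\ge0$, we have $\E_ke^{\lambda(\E_kY-Y)}\le e^{\lambda^2\E_kY^2/2}$ for $\lambda\ge0$. Hence $w_k(S)$ exceeds $w_0(S)+\zeta\omega$ for some $k\le N$ with probability at most $\exp[-c\zeta^2/(\eta\varphi)]$. This is doubly exponentially small, and survives a union bound over the $O(M^2)$ sets. By Kolmogorov's inequality, $w_k(\Lambda)$ falls below $1-\zeta$ with probability $O(\eta\varphi/\zeta^2)$. So the event $\mathcal G$ that all steps $k<N$ are regular has probability at least $1-e^{-cn}$.

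On $\mathcal G$ the output is a packing, and it is produced with probability $P=\prod_k\pi_k(\sigma_{k+1})$. By concavity of the logarithm,
\begin{equation}
\E[1_{\mathcal G}\ln(1/P)]\le\Pr(\mathcal G)\ln\frac Z{\Pr(\mathcal G)}\le\ln Z+e^{-cn}.
\end{equation}
By Eq.~(\ref{wmax}), $-\ln\pi_k\ge u_k-e^{-cn}$, where $u_k=-\ln\mu-kA\mu$ takes values in $[0,2\ln M]$. The law of $\sigma_{k+1}$ restricted to $\mathcal G$ is at most $\E w_k/(1-\zeta)=\mu/(1-\zeta)$, and has mass $\Pr(\mathcal G)$. It is thus within $e^{-cn}$ of $\mu$ in total variation. Therefore
\begin{equation}
\ln Z\ge\sum_{k<N}\langle\mu,u_k\rangle-Ne^{-cn}=N[\ln M-\KL(\mu)]-\binom N2\langle\mu,A\mu\rangle-Ne^{-cn},
\end{equation}
which proves the proposition. \qed

\section{Entropy and order of the crystal}\label{app-crystal}
Here we prove Theorem \ref{th-crystal}. Take $\mu=(1+m\chi)/M$ with $m=m_*(z\varphi)$, and note that $1-m\ge e^{-2\varphi}$. For small $c_1$, Proposition \ref{pr-lower} then gives $f\le f_*(\varphi)+e^{-cn}$. It remains to bound the number of packings from above.

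\subsection{Splitting the interaction}
Write $A=B+G$, where $G=(1-\frac{d-1}n)\,1[D=d-1]$. The row sums of $G$ are $zV_d$, and $G$ joins points of opposite parity. The matrix $B$ is the average over $i$ of the indicator that two words are at distance less than $d-1$ after coordinate $i$ is deleted. Deleting a coordinate at most doubles $\|\mu\|^2$. So Eq.~(\ref{parseval}), in dimension $n-1$ and with the odd diameter $d-1$, gives
\begin{equation}\label{Bbound}
\langle\mu,B\mu\rangle\ge(1-z)v_d\left(1-e^{-cn}M\|\mu\|^2\right).
\end{equation}

Let $\mathcal X$ be the set of characters of weight below $\epsilon_0n$ or above $(1-\epsilon_0)n$, with $\epsilon_0>0$ so small that $|\mathcal X|\le v_d^{-1/4}$. Outside $\mathcal X$, the eigenvalues $zV_dK^n_{d-1}(j)/K^n_{d-1}(0)$ of $G$ have modulus at most $e^{-cn}V_d$. Indeed, by symmetry we may take $j\le n/2$. If $j$ is below all the roots $x_i$, the ratio is $\prod_i(1-j/x_i)\le(1-\epsilon_0)^{d-1}$. Otherwise the trace argument of Eq.~(\ref{parseval}) applies. Hence, for every real vector $y$,
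\begin{equation}\label{Gbound}
\langle y,Gy\rangle\ge-v_d\Big[e^{-cn}M\|y\|^2+\sum_{\chi'\in\mathcal X}\langle y,\chi'\rangle^2\Big].
\end{equation}

\subsection{The variational problem}
For $b>0$ define
\begin{equation}
\mathcal W_b(\mu)=\KL(\mu)+\frac b{2zv_d}\langle\mu,G\mu\rangle,\hskip1cm \psi(b)=\min_m\Big\{\kappa(m)+\frac b2(1-m^2)\Big\}.
\end{equation}
We claim that $\mathcal W_b(\mu)\ge\psi(b)$. We also claim that $b\to b_0>0$ and $\mathcal W_b(\mu)-\psi(b)\to0$ imply $|\langle\mu,\chi\rangle|\to m_*(b_0)$.

Let $(x,y)$ be a uniform pair at distance $d-1$ with $x$ even, which we call an edge. Write $M\mu(x)=r(1+m)$ and $M\mu(y)=r(1-m)$. Then $\E r=1$, $\langle\mu,\chi\rangle=\E[rm]$, and
\begin{equation}\label{Wb}
\mathcal W_b(\mu)=\E\Big[r\ln r+r\kappa(m)+\frac b2r^2(1-m^2)\Big]\ge\E[r\ln r+r\psi(br)].
\end{equation}
Up to an additive constant, the derivative of $r\ln r+r\psi(br)$ is $\ln u+\psi(u)+u\psi'(u)$ at $u=br$. For $u\le1$ this equals $\ln u+u$. For $u=w\coth w>1$ we have $m_*(u)=\tanh w$, and it equals $\ln(w/\sinh w)+w\coth w$. The two expressions agree at $u=1$, and the second has $w$-derivative $1/w-w/\sinh^2w>0$. So $r\ln r+r\psi(br)$ is strictly convex, and Jensen's inequality proves the first claim.

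Now subtract the tangent line of this convex function at $r=1$ from the first integrand in Eq.~(\ref{Wb}). The difference is continuous, nonnegative and superlinear in $r$. It vanishes only at $r=1$, $m=\pm m_*(b)$. Under the hypothesis of the second claim, it follows that $r\to1$ in mean and $|m|\to m_*(b_0)$ in probability. If $m_*(b_0)=0$ we are done.

Otherwise, on all but $o(1)$ of the edges, the sign of $\chi\,(M\mu-1)$ equals the sign of $m$ at both ends. Two independent uniform even words can be joined by a path of bounded length, each edge of which is uniform. To construct it, split their difference into a bounded number of words of even weight at most $2(d-1)$. Write each as a sum of two words of weight $d-1$, making all choices symmetrically in the coordinates. The sign is therefore constant on all but $o(1)$ of the even words, and the second claim follows.

\subsection{Counting the packings}
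Apply Lemma \ref{lem} with $\tau=2c_1n$. We take $c_1$ so small that $e^{\tau-cn}$ is exponentially small for the constants in Eqs.~(\ref{Bbound}) and (\ref{Gbound}). Put $k_0=\lceil v_d^{-1/2}\rceil$ and $t=\max(N'-k_0-1,0)$, and suppose first that $t>0$.

For a character $\chi'$, let $\bar\chi'_S$ be its average over the spheres with labels in $S$. By exchangeability, disjoint sets of labels satisfy
\begin{equation}\label{sample}
\E(\bar\chi'_S-\bar\chi'_T)^2=\big(1-\E[\chi'(\sigma_1)\chi'(\sigma_2)]\big)\Big(\frac1{|S|}+\frac1{|T|}\Big)\le\frac2{|S|}+\frac2{|T|}.
\end{equation}
Take $k\ge k_0$, $S=\{1,\dots,k_0\}$ and $T=\{k+1,\dots,N'\}$. Then $\langle\mu_k,\chi'\rangle$ is the conditional mean of $\bar\chi'_T$ given the first $k$ spheres. Its best mean square approximation by a function of the first $k_0$ spheres is $\langle\mu_{k_0},\chi'\rangle$. Comparing with $\bar\chi'_S$, we see that $\E\langle\mu_k-\mu_{k_0},\chi'\rangle^2$ is also bounded by Eq.~(\ref{sample}).

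Use the orthogonality of martingale increments, and Eq.~(\ref{Gbound}) with $y=\mu_k-\mu_{k_0}$. Together with Eqs.~(\ref{L3}) and (\ref{Bbound}), this gives
\begin{equation}
\E\langle\mu_k,A\mu_k\rangle\ge(1-z)v_d+\E\langle\mu_{k_0},G\mu_{k_0}\rangle-v_d\Big[e^{-cn}+\frac{2|\mathcal X|}{k_0}+\frac{2|\mathcal X|}{N'-k}\Big].
\end{equation}
By Eq.~(\ref{L2}),
\begin{equation}
\sum_{k<N'}\KL_k\ge(t+1)\KL_{k_0}+\sum_{k=k_0}^{N'-2}(N'-1-k)\,\E\langle\mu_k,A\mu_k\rangle\ge t\,[f_*(tv_d)+\Delta]-Ne^{-cn},
\end{equation}
where $\Delta=\E\,\mathcal W_b(\mu_{k_0})-\psi(b)\ge0$ and $b=tzv_d$. Here we used $f_*(tv_d)=\psi(b)+(1-z)tv_d/2$. For $t=0$ the resulting bound holds trivially.

The function $tf_*(tv_d)$ has slope at most $\varphi$ on $[0,N]$. To see this, keep the minimizer $m$ fixed as $t$ increases, and use $\kappa(m)\le tv_dzm^2/2$. Since $(k_0+1)\varphi\le Ne^{-cn}$, Eq.~(\ref{L1}) becomes
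\begin{equation}\label{final}
\ln(M^N/|\mathcal E|)\ge Nf_*(\varphi)+(N-N')(\tau-\varphi)+t\Delta-Ne^{-cn}.
\end{equation}
Taking for $\mathcal E$ the set of all packings proves the formula for $s$.

Finally let $\varphi\to\varphi_0$, and let $\mathcal E$ be the set of packings that violate Eq.~(\ref{order}). Suppose that $|\mathcal E|\ge Ze^{-o(N)}$ along a subsequence. Then Eq.~(\ref{final}) forces $N'\sim N$ and $\Delta\to0$. By the second claim above, $|\langle\mu_{k_0},\chi\rangle|\to m_*((1-2\delta)\varphi_0)$ in probability. By Eq.~(\ref{sample}) with $k=k_0$, the average $\bar\chi_T$ is close to its conditional mean $\langle\mu_{k_0},\chi\rangle$. So some element of $\mathcal E_{N'}$ satisfies Eq.~(\ref{order}) with $\epsilon/2$ in place of $\epsilon$. It extends to an element of $\mathcal E$ by adding $o(N)$ spheres, a contradiction. \qed

\section{Overlaps above the Singleton bound}\label{app-super}
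Here we prove Proposition \ref{pr-super}. Two independent words agree on a given set of $a$ coordinates with probability at least $q^{-a}$. The difficulty is that they may then agree elsewhere too, so that the $\binom na$ events are far from disjoint. We show that forced extra agreements can be exchanged for unforced ones, and that this gains more than is lost. The maximal hint and the resampling step below are adapted from work on spread families \cite{spread}.

We may assume that $\epsilon<\delta$. We write $[n]=\{1,\dots,n\}$, and $X_F$ for the restriction of a word $X$ to $F\subset[n]$. A random set $E\subset[n]$ of mean size $m$ satisfies
\begin{equation}\label{setH}
\sH(E)\le m\ln(en/m)\le2m\ln n+1/n .
\end{equation}

\subsection{Hints and couplings}
Let $X$ have law $\mu$, and let $S$ be an independent uniform $a$-subset of $[n]$. A {\em hint} is a finite-valued random variable $W$, coupled with $(X,S)$, that determines $S$, a set $J\subset[n]\setminus S$, and $X_{S\cup J}$. Its score is $4\,\E|J|\ln n-\sI(X;W)$. Scores are bounded above, and the hint $(S,X_S)$ has score at least $-a\ln q$. Fix a hint whose score is within $1/n$ of the supremum, and put $k=\E|J|$. Then
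\begin{equation}\label{hint}
\sI(X;W)\le a\ln q+4k\ln n+1/n .
\end{equation}

Let $J'\subset J$ be a function of $W$, and let $U\subset S$ be any random set with $|U|\le|J'|$. Put
\begin{equation}
F=(S\setminus U)\cup J',\hskip1cm\Omega=(S,J',U,X_F).
\end{equation}
Let $X'$ be a conditionally independent copy of $X$ given $\Omega$, and let $E$ be the set where $X$ and $X'$ agree. Both words have law $\mu$, and they always overlap because $|F|\ge a$. Therefore
\begin{equation}\label{couple}
-\ln\langle\mu,A\mu\rangle\le\sI(X;X')=\sI(X;\Omega)-\sI(X;\Omega|X')\le\sI(X;\Omega)-\ln\binom na+\sH(E\triangle S).
\end{equation}
For the last step, note that $\sI(X;\Omega|X')\ge\sH(S|X')-\sH(S|X,X')$ and that $X'$ is independent of $S$.

We bound the last term using the choice of the hint. Let $X^*$ be a conditionally independent copy of $X$ given $(W,U)$. Let $E^*\supset S\cup J$ be its agreement set with $X$, and put $m=\E|E^*\setminus(S\cup J)|$. Then $(W,U,X^*,E^*)$ is a hint with set $E^*\setminus S$. By Eq.~(\ref{setH}), its mutual information with $X$ is at most $\sI(X;W)+2(k+m)\ln n+2/n$. Comparing the scores gives $4m\ln n\le2(k+m)\ln n+3/n$, so $m\le k+1/n$.

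Now $\Omega$ is a function of $(W,U)$ and determines $S$. By Jensen's inequality, finer conditioning can only increase the probability of agreement in a coordinate, so $\E|E\setminus S|\le\E|E^*\setminus S|$. Also $S\setminus E\subset U$. Hence $\E|E\triangle S|\le3k+1/n$.

Since $(\Omega,X_U)$ is also a function of $(W,U)$, we have $\sI(X;\Omega)\le\sI(X;W)+\sH(U)-\sH(X_U|\Omega)$. Inserting these bounds and Eqs.~(\ref{setH}) and (\ref{hint}) in Eq.~(\ref{couple}), we obtain
\begin{equation}\label{master}
-\ln\langle\mu,A\mu\rangle\le a\ln q-\ln\binom na+12k\ln n-\sH(X_U|\Omega)+O\Big(\frac{\ln n}n\Big).
\end{equation}
If $k\le n^{-1/2}$, the choice $U=\emptyset$ proves the proposition. For $k>n^{-1/2}$ it suffices to find $J'$ and $U$ with $\sH(X_U|\Omega)\ge12k\ln n$.

\subsection{Choosing the coordinates to release}
Put $\gamma=\epsilon(1-\delta)/10$ and $t=\lfloor\gamma n\rfloor$, so that $a+t<n$. Fix $\theta\in(0,\gamma)$ with $H(\theta)<\epsilon^2\gamma/32$. Let $J'$ consist of the first $\min(|J|,\lfloor\theta n\rfloor)$ elements of $J$. Then $k'=\E|J'|\ge\theta k/2$. We draw three more sets in turn, each with fresh randomness:
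\begin{itemize}
\item $T$ is a uniform superset of $S$ of size $a+t$;
\item $S'$ is a conditionally independent copy of $S$ given $(X,T,J')$;
\item $Q$ is a uniform subset of $T\setminus S'$ of size $|J'|$.
\end{itemize}
Put $U=Q\cap S$, $\omega=(S',J',X_{S'\cup J'})$ and $\Xi=(\omega,T,Q,X_{T\setminus Q})$. Since $\Omega$ is a function of $(\Xi,S)$,
\begin{equation}\label{three}
\sH(X_U|\Omega)\ge\sH(X_U|\Xi,S)\ge\sH(X_Q|\Xi)-\sI(X_Q;S|\Xi)-\E|Q\setminus S|\,\ln q .
\end{equation}
We estimate the three terms in order.

{\em First term.} The tuples $(X,T,J',S')$ and $(X,T,J',S)$ have the same law. So, given $\omega$, the pair $(T,Q)$ can be generated from a uniform ordering of $[n]\setminus S'$ that is independent of $X$. The first $t$ elements form $T\setminus S'$, and the last $|J'|$ of these form $Q$.

Fix a value of $\omega$. Let $h_i$ be the entropy of the $i$th coordinate of $X$ in this ordering, given the ordering and the earlier coordinates. Then $\ln q\ge h_1\ge h_2\ge\dots\ge0$, and the sum of the $h_i$ is the entropy $\sH_\omega$ of $X$ given this value. Hence $h_t\ge(\sH_\omega-t\ln q)/n$.

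There are at most $4^nq^{a+t}$ values of $\omega$. Except with probability $q^{-t}$, the observed value thus has probability at least $4^{-n}q^{-a-2t}$. For such a value, the hypothesis on $\mu$ bounds all conditional probabilities of $X$ by $4^nq^{2t-\epsilon n}$. This gives $h_t\ge(\epsilon-3\gamma)\ln q-\ln4\ge\frac\epsilon2\ln q$. Therefore
\begin{equation}
\sH(X_Q|\Xi)\ge\E\big[|J'|\,h_t\big]\ge\frac\epsilon2\,(k'-nq^{-t})\ln q .
\end{equation}

{\em Second term.} The pair $(S',Q)$ is independent of $S$ given $(X,T,J')$, and $X$ is independent of $(S,T)$. So
\begin{equation}
\sI(X_Q;S|\Xi)\le\sI(S;X,J',S',Q|T)=\sI(S;J'|X,T)\le\sH(J')\le2k'\ln n+1/n .
\end{equation}

{\em Third term.} Suppose for a moment that $S'$ is a uniform $a$-subset of $T$, independent of $S$. Then $T\setminus(S\cup S')$ has mean size $t^2/(a+t)\le\epsilon t/8$. By Hoeffding's inequality, its size exceeds $\epsilon t/4$ with probability at most $p_0=e^{-\epsilon^2t/32}$.

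The actual law of $S'$, given $X,T,S$ and $J'=j$, is at most the uniform law divided by $\Pr(J'=j|X,T)$. There are at most $2^{nH(\theta)}$ values of $j$. Averaging over them, the actual probability of the same event is at most $2^{nH(\theta)}p_0\le e^{-cn}$. Since $Q$ is uniform in $T\setminus S'$,
\begin{equation}
\E|Q\setminus S|\le\epsilon k'/4+ne^{-cn}.
\end{equation}

Recall that $k'\ge\theta k/2>\theta n^{-1/2}/2$. Equation (\ref{three}) now gives
\begin{equation}
\sH(X_U|\Omega)\ge k'\Big(\frac\epsilon5\ln q-3\ln n\Big).
\end{equation}
This is at least $12k\ln n$ when $q\ge n^C$ with $C=5(3+24/\theta)/\epsilon$. Equation (\ref{master}) completes the proof. \qed

\end{document}
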